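# A Short Analysis of Preconditioned Lasso Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Wauthier, Jojic and Jordan compare Preconditioned Lasso algorithms with the Lasso through the ratio of the largest to the smallest penalty that recovers the signed support. We observe that a symmetric preconditioner which fixes the relevant columns acts on this ratio only by changing the noise. This reduces their exact scaling law for whitening to a few lines, at full strength and with no external results. Their Gaussian limit theorem also has a short proof. For their two stochastic dominance theorems, the same observation leads to a $3\times5$ counterexample. We prove that dominance does hold at every threshold the Lasso reaches with probability above $1/2$, and that this constant is best possible.

## 1 Introduction

Consider the linear model

$$y=X\beta^*+w,\qquad w\sim\mathcal N(0,\sigma^2I),\quad\sigma>0, \tag{1}$$

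where $X$ is $n\times p$ and $\beta^*$ has support $S$ of size $1\le k<\min(n,p)$. The Lasso [9] estimates $\beta^*$ by

$$\hat\beta\in\operatorname{argmin}_{\beta}\ \frac1{2n}\|y-X\beta\|_2^2+\lambda\|\beta\|_1, \tag{2}$$

and recovers the *signed support* if $\operatorname{sgn}(\hat\beta)=\operatorname{sgn}(\beta^*)$. Correlated columns can prevent recovery [10, 12]. *Preconditioned Lasso* algorithms [5, 6, 8] respond by solving Eq. (2) for transformed data $\bar X=P_XX$, $\bar y=P_yy$. Nouraie and Muller [7] give a recent account of such transformations.

Wauthier, Jojic and Jordan [11] assess these algorithms without fixing $\lambda$. The successful penalties form an interval with endpoints $\lambda_l,\lambda_u$, and a preconditioner is judged helpful if it increases $\lambda_u/\lambda_l$. Their paper has four theorems. Theorems 1 and 2 assert that two projection methods increase the ratio stochastically. Theorem 3 gives the exact factor by which whitening changes it in an SVD-based model, and Theorem 4 relates that model to Gaussian designs. We take the exact law, Theorem 3, as the main theorem, but we treat all four.

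The only earlier proof of Theorem 3 that we know occupies Eqs. (94)–(145) of the supplement to [11]. It substitutes a block SVD into four families of variables and simplifies each in turn. We instead rescale the preconditioner so that it fixes the columns indexed by $S$. It can then be moved onto the noise, and no transformed variable has to be calculated.

Our contributions are: (1) a short, self-contained proof of Theorem 3 of [11]; (2) a short proof of their Theorem 4; (3) a counterexample to the dominance claims in their Theorems 1 and 2, which therefore cannot be proved as stated, together with a sharp correction. Only the correction uses a substantial outside result, namely Ehrhard's inequality [3].

Section 2 recalls the algorithms and Section 3 sets up the reduction. Section 4 treats projections, Section 5 treats whitening and Gaussian designs, and Section 6 concludes. The entire proof of the main theorem is in Sections 3.2 and 5.2. The other proofs are in the supplementary material.

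## 2 Preconditioned Lasso Algorithms

We use the three algorithms in the form given in [11]. The first two take an integer parameter $q$.

**Huang and Jojic [5] (HJ).** The columns of $U_{\mathcal A}$ are the left singular vectors of $X$ with the $q$ smallest singular values, and $P_X=P_y=U_{\mathcal A}U_{\mathcal A}^\top$.

**Paul et al. [8] (PBHT).** The set $\mathcal A$ indexes the $q$ columns with the largest scores $|X_j^\top y|/\|X_j\|_2$, and $U_{\mathcal A}$ holds the $q$ leading left singular vectors of $X_{\mathcal A}$. Then $P_X=I$ and $P_y=U_{\mathcal A}U_{\mathcal A}^\top$.

**Jia and Rohe [6] (JR).** For $X$ of rank $n$, both matrices equal the whitening matrix $(XX^\top)^{-1/2}$.

## 3 Comparative Framework

We first write the bounds of [11] in terms of inner products, and then describe how preconditioning acts on them.

### 3.1 Conditions for signed support recovery

Let $s=\operatorname{sgn}(\beta_S^*)$, let $\Pi$ be the orthogonal projection onto $\operatorname{span}(X_S)$, and let $Q=I-\Pi$. Put $G=X^\top X/n$ and $z=X^\top w/n$. The variables of [11, Eqs. (8)–(9)] are

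$$\gamma=G_{SS}^{-1}s,\qquad \epsilon=G_{SS}^{-1}z_S,\qquad \mu_j=G_{jS}\gamma,\qquad \eta_j=z_j-G_{jS}\epsilon=\frac{X_j^\top Qw}{n}, \tag{3}$$

where $j\in S^c$. The conditions of Lemma 1 in [11] are

$$G_{SS}\text{ is invertible},\qquad |\mu_j|<1\ \ \forall j\in S^c,\qquad s_i\gamma_i>0\ \ \forall i\in S. \tag{C}$$

Under (C), and with $|x|_+=\max(x,0)$, their bounds are

$$\lambda_l=\max_{j\in S^c}\max\left\{\frac{\eta_j}{1-\mu_j},\frac{-\eta_j}{1+\mu_j}\right\},\qquad \lambda_u=\min_{i\in S}\left|\frac{\beta_i^*+\epsilon_i}{\gamma_i}\right|_+. \tag{4}$$

For fixed $X,\beta^*$ we write $R(w)=\lambda_u/\lambda_l$. As in [11], $0/0=0$ and $x/0=\infty$ for $x>0$.

The next lemma is the standard optimality calculation [10, 11]. It gives $R$ its meaning, but the main theorem does not depend on it.

**Lemma 1.** *Assume (C) and $\lambda>0$. Some Lasso solution has the correct signed support if and only if $\lambda_l\le\lambda<\lambda_u$. It is the only solution if $\lambda_l<\lambda<\lambda_u$. If instead $G_{SS}$ is singular, a solution with the correct signed support is never unique.*

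### 3.2 Comparisons

A bar denotes a quantity computed from $\bar X$ and the induced noise $\bar w=\bar y-\bar X\beta^*$. In particular, $\bar R=\bar\lambda_u/\bar\lambda_l$. Two scaling rules can be read from Eqs. (3) and (4).

First, multiplying both design and response by $b>0$ multiplies $G,z,\lambda_l,\lambda_u$ by $b^2$. Thus *a common positive factor in $P_X,P_y$ affects neither (C) nor $\bar R$*.

Second, $\epsilon$ depends only on $\Pi w$, while $\eta$ is linear in $Qw$. Hence

$$R(\Pi w+c\,Qw)=R(w)/c\qquad\text{for all }c>0. \tag{5}$$

**Lemma 2.** *Assume (C). If $P_X$ is symmetric and $P_XX_S=P_yX_S=X_S$, then (C) holds after preconditioning, and*

$$\bar R=R(P_XP_yw). \tag{6}$$

*Proof.* Eq. (3) uses the data only through $X^\top X_S$ and $X^\top w$. Both preconditioners fix $X\beta^*$, so $\bar w=P_yw$. Therefore $\bar X^\top\bar X_S=X^\top X_S$ and $\bar X^\top\bar w=X^\top(P_XP_yw)$. $\square$

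## 4 General Comparisons

Assume (C) and $\operatorname{span}(X_S)\subseteq\operatorname{span}(U_{\mathcal A})$, and write $P=U_{\mathcal A}U_{\mathcal A}^\top$. By Lemma 2, both HJ and PBHT preserve (C) and have $\bar R=R(Pw)$. Under these hypotheses, Theorems 1 and 2 of [11] assert that

$$\mathbb P(R\ge t)\le\mathbb P(\bar R\ge t)\qquad\text{for all }t. \tag{7}$$

Their proofs use the symmetry of the Gaussian to conclude that projecting $w$ makes $\lambda_l$ stochastically smaller (Eqs. (55) and (69) of their supplement). Anderson's inequality [1] would justify this step if the convex sets $\{w:\lambda_l\le t\}$ were centrally symmetric. They are when $\mu=0$, but not in general.

**A counterexample for HJ and PBHT.** The conclusion itself fails, even for the subspaces that the algorithms select.

**Theorem 1.** *Let $\sigma=1$, $q=2$, $0<\delta<1$, $a=1-\delta^3$, and*

$$X=\begin{pmatrix}1&a&a&-a/2&1/2\\0&\delta&-\delta&0&1/4\\0&1&1&4&0\end{pmatrix},\qquad\beta^*=(1/\delta,0,0,0,0)^\top. \tag{8}$$

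*Then (C) holds. The inclusion $\operatorname{span}(X_S)\subseteq\operatorname{span}(U_{\mathcal A})$ always holds for HJ, and holds for PBHT with probability tending to one as $\delta\to0$. For both algorithms and every fixed $t>0$,*

$$\mathbb P(R\ge t)\to\tfrac12,\qquad\mathbb P(\bar R\ge t)\to0. \tag{9}$$

The idea is that columns 2 and 3 nearly violate $\mu_j<1$. Whenever $w_3<0$, the third noise coordinate keeps both out of the model. Projection deletes that coordinate, and then one of the two enters whatever the sign of $w_2$. By Lemma 1, the probability that some penalty recovers the signed support falls from nearly $1/2$ to nearly $0$.

**Consequences for HJ and PBHT.** The following part of Eq. (7) is true.

**Theorem 2.** *Fix $X,\beta^*$ satisfying (C), and fix $U_{\mathcal A}$ with $\operatorname{span}(X_S)\subseteq\operatorname{span}(U_{\mathcal A})$. For HJ and PBHT, and for every $t$,*

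$$\mathbb P(R\ge t)\le\max\left\{\tfrac12,\ \mathbb P(\bar R\ge t)\right\}. \tag{10}$$

*In particular, Eq. (7) holds at every $t$ with $\mathbb P(R\ge t)>1/2$. The constant $1/2$ cannot be lowered.*

The point is that $\{w:R(w)>t\}$ is convex. A convex set of Gaussian measure above $1/2$ has central sections of at least the same measure. This fact is known: Dadush et al. [2] use it, and Fogarty [4] proves a version for general ordered covariances. We include a derivation from Ehrhard's inequality.

**Remarks.** For HJ, the basis $U_{\mathcal A}$ is fixed once $X$ is. For PBHT, Theorem 2 treats it as not depending on $w$, as does the argument in [11].

The two failure statements in Theorems 1 and 2 of [11] are correct. For HJ with singular $\bar X_S^\top\bar X_S$, the last sentence of Lemma 1 applies. For PBHT with $P_y=Q$, we have $\beta_S^*+\bar\epsilon=(X_S^\top X_S)^{-1}X_S^\top Qy=0$, so $\bar\lambda_u=0$ and recovery is impossible.

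## 5 Model-Based Comparisons

We now recall the generative model of [11] and prove both theorems about it.

### 5.1 Generative model for $X$

Take $S=\{1,\dots,k\}$, $p-k>n$, and

$$X=UB,\qquad B=\left[\Sigma_SV_S^\top,\ \Sigma_{S^c}V_{S^c}^\top\right]. \tag{11}$$

Here $U,V_S,V_{S^c}$ are square orthogonal matrices. They are drawn uniformly in [11], but our arguments hold for every choice. The rectangular diagonal matrices $\Sigma_S,\Sigma_{S^c}$ have sizes $n\times k$ and $n\times(p-k)$. Their diagonals are positive, except that we allow $\kappa=0$ below, and are normalized so that $\|\Sigma_S\|_F^2=kn$ and $\|\Sigma_{S^c}\|_F^2=(p-k)n$.

### 5.2 Piecewise constant spectra

Before normalization, let the diagonal of $\Sigma_S$ be constant, and let that of $\Sigma_{S^c}$ consist of $k$ entries $\kappa\ge0$ followed by $n-k$ ones. The first $k$ columns of $U$ span $\operatorname{span}(X_S)$, so Eq. (11) gives

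$$X_S^\top X_S=nI,\qquad X_{S^c}X_{S^c}^\top=\tau(\kappa^2\Pi+Q),\qquad\tau=\frac{n(p-k)}{k\kappa^2+n-k}. \tag{12}$$

We use nothing else about the model.

**Consequences for JR.** The following is Theorem 3 of [11].

**Theorem 3.** *In this model, suppose $\kappa<\sqrt{n-k}/\sqrt{k(p-k-1)}$. Then (C) holds both for the original problem and after JR, and for every $w$,*

$$\frac{\bar\lambda_u}{\bar\lambda_l}=\frac{p-k}{n+p\kappa^2-k}\,\frac{\lambda_u}{\lambda_l}. \tag{13}$$

*Proof.* By Eq. (12), $G_{SS}=I$, $\gamma=s$, and

$$\|\mu\|_2^2=\frac{\|X_{S^c}^\top X_Ss\|_2^2}{n^2}=\frac{\tau\kappa^2\|X_Ss\|_2^2}{n^2}=\frac{k(p-k)\kappa^2}{k\kappa^2+n-k}.$$

The hypothesis on $\kappa$ says exactly that this is less than $1$, so (C) holds. Since $X_SX_S^\top=n\Pi$,

$$XX^\top=\tau(c\,\Pi+Q),\qquad c=\kappa^2+\frac n\tau=\frac{n+p\kappa^2-k}{p-k}.$$

Up to a positive factor, $(XX^\top)^{-1/2}$ is therefore $\Pi+\sqrt c\,Q$, which is symmetric and fixes $X_S$. By Lemma 2 and Eq. (5), (C) persists and $\bar R=R(\Pi w+c\,Qw)=R(w)/c$. $\square$

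The bound on $\kappa$ served only to verify (C). Thus Eq. (13) holds for any $\kappa$ whenever the original problem satisfies (C). The proof also explains the factor: it is the ratio of the eigenvalues of $XX^\top$ off and on $\operatorname{span}(X_S)$.

### 5.3 Extension to Gaussian ensembles

Return to general spectra. Let $W^m$ be an $m\times n$ matrix of independent standard Gaussians. Consider the problem with $m$ observations given by

$$X^m=W^mB/\sqrt n,\qquad y^m=X^m\beta^*+w^m,\qquad w^m\sim\mathcal N\left(0,\sigma^2\tfrac mnI\right), \tag{14}$$

with $w^m$ independent of $W^m$. Let $R^m$ be its bounds ratio, set to $0$ if (C) fails. The following is Theorem 4 of [11].

**Theorem 4.** *Fix $B$ and $\beta^*$, and suppose $X=UB$ satisfies (C). Then almost surely $X^m$ satisfies (C) for all large $m$, and $R^m\to R$ in distribution.*

The reason is that in both models, $z$ given the design is exactly $\mathcal N(0,\sigma^2G/n)$, where $G$ is that design's normalized Gram matrix. Only the convergence of this matrix needs to be checked.

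## 6 Conclusions

A symmetric preconditioner that fixes $X_S$ changes the bounds ratio only through the noise. In the piecewise constant model, whitening rescales the noise orthogonal to $X_S$, which gives the exact law of [11]. Projection deletes part of that noise. This cannot lower the probability of reaching a threshold that the Lasso reaches more than half the time, but below that level it can lower the probability almost to zero.

---

# Supplementary Material

## A Proof of Lemma 1

A vector $\beta$ solves Eq. (2) exactly when

$$z+G(\beta^*-\beta)\in\lambda\,\partial\|\beta\|_1. \tag{15}$$

If $\beta$ has the correct signed support, the rows in $S$ say that $\beta_S=\beta_S^*+\epsilon-\lambda\gamma$. The other rows then say that $|\eta_j+\lambda\mu_j|\le\lambda$. Under (C), this $\beta_S$ has signs $s$ exactly when $\lambda<\lambda_u$, and the inequalities hold exactly when $\lambda\ge\lambda_l$.

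If $\lambda_l<\lambda<\lambda_u$, the inequalities are strict. By strict convexity of the squared loss, all solutions share $X\beta$, and hence share the left side of Eq. (15). They all therefore vanish off $S$, and they coincide because $X_S$ has full column rank.

If $G_{SS}$ is singular, choose $v\ne0$ supported on $S$ with $Xv=0$. When $\beta$ has support $S$, the objective at $\beta+tv$ is affine in $t$ near $0$. So $\beta$ is not a unique minimizer. $\square$

The version in [11] excludes unique recovery at $\lambda=\lambda_l$, but it can occur. For $X=I_2$, $\beta^*=(2,0)^\top$ and $w=(0,1)^\top$, the only solution at $\lambda=\lambda_l=1/2$ is $(1,0)^\top$. This endpoint has no effect on $R$.

## B Proofs of Section 4

### B.1 Proof of Theorem 1

Eq. (3) gives $\gamma=3$, $\epsilon=w_1$ and, for columns $2,\dots,5$,

$$\mu=(a,\ a,\ -a/2,\ 1/2),\qquad 3\eta=(w_3+\delta w_2,\ w_3-\delta w_2,\ 4w_3,\ w_2/4).$$

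Thus (C) holds and $3\lambda_u=|1/\delta+w_1|_+$.

**The selected subspaces.** The third row of $X$ is orthogonal to the other two and has squared norm $18$. The squared norms of the other two rows sum to less than $6$. Hence $e_3$ is the leading left singular vector, and HJ uses $P=\operatorname{diag}(1,1,0)$, which fixes $X_S=e_1$.

As $\delta\to0$ we have $\delta y\to e_1$, so the PBHT scores, multiplied by $\delta$, tend to

$$1,\quad 1/\sqrt2,\quad 1/\sqrt2,\quad 1/\sqrt{65},\quad 2/\sqrt5.$$

With probability tending to one, PBHT therefore selects columns 1 and 5 and uses the same $P$. By Lemma 2, it remains to compare $R(w)$ with $R(Pw)$.

**Before projection.** If $w_3<0$, then $\eta_2,\eta_3<0$ for small $\delta$. The terms of Eq. (4) with denominator $1-a$ are then negative, and all other denominators are at least $1/2$. So $\lambda_l$ stays bounded and $R(w)\to\infty$. If $w_3>0$, then $3\lambda_l\ge w_3/\delta^3$ and $R(w)\to0$. Hence $\mathbb P(R\ge t)\to1/2$.

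**After projection.** With $w_3$ replaced by $0$, one of $3\eta_2,3\eta_3$ equals $\delta|w_2|$. Thus $3\bar\lambda_l\ge|w_2|/\delta^2$, and almost surely

$$R(Pw)\le\frac{\delta\,|1+\delta w_1|}{|w_2|}\to0.$$

Hence $\mathbb P(\bar R\ge t)\to0$. $\square$

For PBHT, the limits are the same whether we hold $P$ fixed, let the algorithm choose it, or condition on the inclusion hypothesis. These readings differ only on events whose probability tends to zero.

### B.2 Proof of Theorem 2

Let $\Phi$ be the standard normal c.d.f. We use Ehrhard's inequality [3] in the following form. If $\nu$ is a nondegenerate centered Gaussian measure on a Euclidean space, $A,A'$ are nonempty open convex sets, and $0<\theta<1$, then

$$\Phi^{-1}\big(\nu(\theta A+(1-\theta)A')\big)\ge\theta\,\Phi^{-1}(\nu(A))+(1-\theta)\,\Phi^{-1}(\nu(A')).$$

We may assume $P\ne I$. Fix $t\ge0$. Since $\lambda_l\ge0$, the conventions for $R$ give

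$$K=\{x:R(x)>t\}=\left\{x:\ \min_{i\in S}\frac{\beta_i^*+\epsilon_i(x)}{\gamma_i}-t\lambda_l(x)>0\right\}.$$

The function on the right is continuous and concave, so $K$ is open and convex. For $u\in\ker P$, let $h(u)=\mathbb P(Pw+u\in K)$. The vector $\xi=(I-P)w$ is independent of $Pw$, so

$$\mathbb P(R>t)=\mathbb E\,h(\xi),\qquad\mathbb P(\bar R>t)=h(0).$$

We claim that $\mathbb E\,h(\xi)\le\max\{1/2,h(0)\}$. The function $h$ is positive exactly on $D=(I-P)K$, an open convex subset of $\ker P$. If $h(0)=0$, then $D$ lies in a half-space bounded by a hyperplane through $0$, and $\mathbb E\,h(\xi)\le1/2$. If $h(0)=1$, the claim is trivial.

Otherwise $\alpha=\Phi^{-1}(h(0))$ is finite. Ehrhard's inequality, applied to the slices $(K-u)\cap\operatorname{range}(P)$, shows that $\Phi^{-1}\circ h:D\to(-\infty,\infty]$ is concave. Being finite at the interior point $0$, it is finite on $D$ and has a supergradient $v\in\ker P$ at $0$. Thus $h(u)\le\Phi(\alpha+v^\top u)$ on $D$, and trivially also off $D$. With $g$ an independent standard normal variable,

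$$\mathbb E\,h(\xi)\le\mathbb P(g-v^\top\xi\le\alpha)=\Phi\left(\frac{\alpha}{\sqrt{1+\sigma^2\|v\|_2^2}}\right)\le\max\left\{\tfrac12,h(0)\right\}.$$

This proves Eq. (10) for the events $\{R>t\}$ and $\{\bar R>t\}$. Letting $t$ increase to a given positive threshold proves it as stated, and nonpositive thresholds are trivial. Theorem 1 shows that no constant below $1/2$ works. $\square$

## C Proof of Theorem 4

Put $G^m=(X^m)^\top X^m/m$ and $z^m=(X^m)^\top w^m/m$. Each entry of $(W^m)^\top W^m/m-I$ has fourth moment $O(m^{-2})$. By Markov's inequality and Borel–Cantelli, however the $W^m$ are coupled,

$$G^m=\frac1nB^\top\frac{(W^m)^\top W^m}{m}B\ \longrightarrow\ \frac1nB^\top B=G\qquad\text{almost surely}.$$

Since (C) is an open condition on $G$, it eventually holds for $G^m$.

Given the respective designs, $z^m\sim\mathcal N(0,\sigma^2G^m/n)$ and $z\sim\mathcal N(0,\sigma^2G/n)$. For an independent $g\sim\mathcal N(0,I_p)$, continuity of the positive semidefinite square root gives

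$$(G^m,z^m)\overset d=\left(G^m,\ \sigma(G^m/n)^{1/2}g\right)\ \xrightarrow{\text{a.s.}}\ \left(G,\ \sigma(G/n)^{1/2}g\right)\overset d=(G,z).$$

By Eqs. (3) and (4), the ratio is the same function of this pair in both models. That function is continuous wherever (C) holds and $\lambda_l>0$. The last $n-k$ diagonal entries of $\Sigma_{S^c}$ are positive, so $QX_{S^c}\ne0$. Hence $\eta\ne0$, and so $\lambda_l>0$, almost surely. The continuous mapping theorem now gives $R^m\to R$ in distribution. $\square$
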